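# The Optimal Gradient Complexity of Distributed Minimax Optimization in Every Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how the cost of smooth strongly convex-strongly concave minimax optimization depends on the condition number $\kappa$ and on the dimensions $p$ and $d$ of the two players. Up to logarithmic factors, the optimal number of gradient evaluations for deterministic algorithms is
$$\min\Big\{\kappa,\ \sqrt{\kappa\min\{p,d\}},\ \max\{p,d\}\Big\}.$$
Thus the rate $\kappa$ of optimistic gradient methods is optimal only when both players have dimension about $\kappa$ or more. When $d\ll\kappa$, a distributed level-cut method improves both the gradient and the communication bounds of these methods by a factor $\sqrt{\kappa/d}$, up to logarithms. The main result is the matching lower bound on gradient evaluations, which needs no linear-span assumption. It shows that the costs of acceleration and of cutting planes cannot be made additive, although they are additive for quadratic problems.

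## I. Introduction

In many applications of minimax optimization, one player is much smaller than the other. In agnostic federated learning [1], group-robust training [2], and optimization with a few functional constraints [3], a large model plays against a short vector of weights or multipliers.

We study a network of $n$ nodes that cooperate to solve
$$\min_{x\in\mathbb R^p}\max_{y\in\mathbb R^d}\ f(x,y):=\frac1n\sum_{i=1}^n f_i(x,y),\tag{1}$$
where node $i$ has access only to $f_i$. The objectives are smooth and strongly convex-strongly concave (SC-SC), with condition number $\kappa$.

Extragradient and optimistic methods solve (1) with $\mathcal O(\kappa\log\epsilon^{-1})$ gradient evaluations [4], and Kovalev et al. [5] attained this rate over networks. Huang et al. [6] combined optimism with gradient tracking. For their accelerated method, ADOGT, they report the same gradient count and $\mathcal O(\kappa\log(\epsilon^{-1})/\sqrt{1-\sqrt{\rho_W}})$ communication rounds, where $\rho_W$ measures connectivity. These rates match the lower bounds in [7], [8], whose hard instances require both players to be high-dimensional. Yet (1) contains minimization as a special case, as noted in [6], and there $\sqrt\kappa$ replaces $\kappa$. This raises the question of how large an adversary must be to destroy acceleration.

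Cutting-plane methods exploit small dimension and need $\tilde{\mathcal O}(p+d)$ evaluations [9]. If only $d$ is small, one can cut in $y$ and run an accelerated method in $x$ for each cut. This costs $\tilde{\mathcal O}(d\sqrt\kappa)$ evaluations [10]; see also [3]. The closest work to ours is by Fomin and Gasnikov [11], who showed that the inner problems need not be solved accurately. Our algorithm follows the same principle, for which we claim no priority. To our knowledge, existing lower bounds leave open whether the additive cost $\tilde{\mathcal O}(\sqrt\kappa+d)$ is attainable.

We settle these questions for deterministic algorithms. For $d\le\kappa$, a distributed level-cut method (DLC) uses $\tilde{\mathcal O}(\sqrt{\kappa d})$ gradients per node and $\tilde{\mathcal O}(\sqrt{\kappa d/(1-\rho_W)})$ communication rounds. Our main contribution is a lower bound showing that the product $\sqrt{\kappa d}$ is necessary. The proof starts from the resisting oracle of [12] and a smoothed maximum of coordinates, as in [13]. Its new ingredient is a coupling between the players whose derivative has polylogarithmic rank wherever it matters. This lets an adversary reuse the same $d$ dual coordinates for far more than $d$ queries.

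**Paper organization.** Section II gives the model and the algorithm. Section III proves the upper and lower bounds, and Section IV compares the rates. Section V concludes. The supporting lemmas are in the appendix.

**Notations.** We write $\|\cdot\|$ for the Euclidean norm, $\|\cdot\|_2$ for the spectral norm, $\mathbf 1$ for the all-ones vector, and $e_s$ for a standard basis vector. Also, $\mathbf J=\mathbf 1\mathbf 1^\top/n$ and $z=(x,y)$. A tilde hides powers of $\log(2\kappa/\epsilon)$ and, in communication bounds only, a factor $\log(2n)$.

## II. Problem Formulation and Algorithm Design

### A. Distributed Minimax Optimization Problem

The nodes form an undirected graph $\mathcal G$ of diameter $D$. In one communication round, each node may send $p+d+1$ numbers to each neighbor. The assumptions are those of [6].

**Assumption 1 (Convexity and concavity).** Every $f_i$ is $\mu$-strongly convex in $x$ and $\mu$-strongly concave in $y$, with $\mu>0$.

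**Assumption 2 (Smoothness).** Every $f_i$ is differentiable, and $\nabla_xf_i$ and $\nabla_yf_i$ are $L$-Lipschitz functions of $z$.

**Assumption 3 (Graph connectivity).** A doubly stochastic matrix $W$, supported on the diagonal and the edges of $\mathcal G$, satisfies $\rho_W:=\|W-\mathbf J\|_2^2<1$.

Let $\kappa=L/\mu$, let $z^*=(x^*,y^*)$ be the saddle point, and let $v^*=f(z^*)$. Taking the origin as the initial point, we call $\hat z$ an *$\epsilon$-solution* if $\|\hat z-z^*\|^2\le\epsilon\|z^*\|^2$.

An *oracle call* at node $i$ returns $f_i(z)$ and $\nabla f_i(z)$ at any chosen point. Algorithms know $L$, $\mu$ and the network, and other computation is not counted. The *gradient complexity* is the least number of calls per node with which deterministic algorithms find an $\epsilon$-solution of every instance on every admissible network. Exchanging the players and negating $f$ preserves the assumptions, so we take $1\le d\le p$.

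### B. Algorithm Design

All nodes run the same deterministic computation and query the same points. They average the answers by sending sums up a breadth-first spanning tree and the result back down, as in [14]. One evaluation of $(f,\nabla f)$ thus costs one call per node and at most $2D$ rounds.

The primal step is a short run of the accelerated gradient method, in the form given in [15]. Given $y$ and a center $c$, set $x^0=c^0=c$. For $k=1,\dots,M$, put $\beta_k=2/(k+1)$ and
$$\begin{aligned}
b^k&=(1-\beta_k)x^{k-1}+\beta_kc^{k-1},\\
c^k&=c^{k-1}-\tfrac{k}{2L}\nabla_xf(b^k,y),\\
x^k&=(1-\beta_k)x^{k-1}+\beta_kc^k.
\end{aligned}\tag{2}$$

As in level methods [16], DLC keeps an interval $[\underline v,\overline v]$ containing $v^*$ and tests its midpoint $v$. If $f(x^M,y)\le v$, the run yields a cut for the dual player. Otherwise it advances the primal center. Each run therefore counts toward one of two budgets, both of size $N$. We set
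$$N=\lceil5d\ln(10\kappa)\rceil,\qquad M=\lceil4\sqrt{\kappa/N}\,\rceil.$$

**Algorithm 1: Distributed Level-Cut Method (DLC)**

*Initialization.* Set $\hat x=0$, $\hat y=0$, and
$$\underline v=f(0)-\frac{\|\nabla_xf(0)\|^2}{2\mu},\qquad \overline v=f(0)+\frac{\|\nabla_yf(0)\|^2}{2\mu}.$$
If $\underline v=\overline v$, return the origin. Otherwise repeat the following epoch.

1. Set $\Delta=\overline v-\underline v$, $v=(\overline v+\underline v)/2$, $r=\sqrt{2\Delta/\mu}$ and $c=\hat x$. Let $\mathcal B$ be the ball of radius $r$ around $\hat y$, and set $\mathcal K=\mathcal B$. Start two empty lists $\mathcal S$ and $\mathcal C$.
2. Until one list has $N$ entries, let $y$ be the centroid of $\mathcal K$, run (2), and evaluate $(f,\nabla f)$ at $(x^M,y)$.
   - If $f(x^M,y)>v$, append $y$ to $\mathcal S$ and set $c\leftarrow c^M$.
   - Otherwise, put $g=\nabla_yf(x^M,y)$, append $(x^M,y,g)$ to $\mathcal C$, and set $\mathcal K\leftarrow\{y'\in\mathcal K:\langle g,y'-y\rangle\ge0\}$. Leave $c$ unchanged.
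3. If $\mathcal S$ is full, let $\hat y$ be its mean and set $\underline v\leftarrow v-\Delta/4$.
4. If $\mathcal C=\{(x_t,y_t,g_t)\}_{t=1}^N$ is full, choose a probability vector $\alpha$ minimizing $\max_{y\in\mathcal B}\sum_t\alpha_t\langle g_t,y-y_t\rangle$. Set $\hat x\leftarrow\sum_t\alpha_tx_t$ and $\overline v\leftarrow v+\Delta/4$.

The weights in step 4 are an accuracy certificate in the sense of [9].

## III. Convergence Analysis

### A. Linear Convergence

The analysis rests on the invariant
$$\underline v\le f(x^*,\hat y),\qquad f(\hat x,y^*)\le\overline v.\tag{3}$$
By Assumption 1, it implies
$$\underline v\le v^*\le\overline v,\qquad \tfrac\mu2\|\hat z-z^*\|^2\le\overline v-\underline v.\tag{4}$$
Lemmas 1 and 2 in the appendix then give the following rate.

**Theorem 1.** *Under Assumptions 1–3, after $k$ epochs DLC satisfies*
$$\|\hat z-z^*\|^2\le2\kappa^2(3/4)^k\|z^*\|^2.$$
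*For $\epsilon\in(0,1)$, it finds an $\epsilon$-solution with*
$$G=\mathcal O\Big(\big(\sqrt{\kappa d\log(2\kappa)}+d\log(2\kappa)\big)\log\frac{2\kappa}{\epsilon}\Big)$$
*calls per node and $\mathcal O\big(G\log(2n)/\sqrt{1-\rho_W}\big)$ communication rounds.*

*Proof.* Assumption 1 gives (3) at initialization, and Assumption 2 gives $\overline v-\underline v\le L^2\|z^*\|^2/\mu$ there. Suppose (3) holds when an epoch starts. By (4), $\|\hat x-x^*\|\le r$ and $y^*\in\mathcal B$.

Suppose $\mathcal S$ fills. By Lemma 1, each run that appends a point $y$ to $\mathcal S$ satisfies
$$v-f(x^*,y)\le\frac{2L}{M(M+1)}\big(\|c-x^*\|^2-\|c^M-x^*\|^2\big).$$
Only these runs move $c$, so the right-hand sides telescope. Concavity and $NM^2\ge16\kappa$ give, for the new $\hat y$,
$$f(x^*,\hat y)\ge v-\frac{2Lr^2}{NM^2}\ge v-\frac{\mu r^2}{8}=v-\frac\Delta4.$$

Suppose instead that $\mathcal C$ fills. Convexity, concavity and Lemma 2 give, for the new $\hat x$,
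$$f(\hat x,y^*)\le\sum_t\alpha_t\big(f(x_t,y_t)+\langle g_t,y^*-y_t\rangle\big)\le v+\frac\Delta4.$$

In both cases (3) is preserved and $\Delta$ is multiplied by $3/4$. The rate follows from (4). An epoch uses at most $2N(M+1)\le8\sqrt{\kappa N}+4N$ evaluations, which gives $G$.

It remains to bound $D$, which we do as in [17]. If $\rho_W=0$, then $D\le1$. Otherwise let $\sigma=\sqrt{\rho_W}$, let $C_m$ be the Chebyshev polynomial of degree $m$, and put
$$P=C_m\big((W+W^\top)/(2\sigma)\big)\big/C_m(1/\sigma).$$
Then $\|P-\mathbf J\|_2\le1/C_m(1/\sigma)\le2e^{-m\sqrt{1-\rho_W}}$. Once this is below $1/n$, no entry of $P$ vanishes, so $D\le m$. Hence $D\le1+\ln(2n)/\sqrt{1-\rho_W}$. ∎

**Remark 1.** For quadratic $f$, the additive cost $\tilde{\mathcal O}(\sqrt\kappa+d)$ is attainable. Indeed, $d+1$ evaluations reveal every term involving $y$. Then $\max_yf(x,y)$ equals $f(x,0)$ plus a known convex quadratic, and accelerated proximal gradient applies. Quadratic instances, such as those in [7], [8], therefore cannot show that Theorem 1 is sharp.

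### B. Optimal Convergence Rate

We now construct the hard instances. Fix an even integer $T\ge2$ and set
$$H=\lceil\log_2(T+1)\rceil,\quad K=H^3+1,\quad\delta=3K,\quad A=32\delta\Big(\frac Td+\delta\Big),\quad\nu=\frac1{4AT}.$$

Let $\mathcal W=\{w\in\mathbb R_+^T:\sum_sw_s\le1\}$, and let $\mathcal W_t$ consist of its points supported on $\{1,\dots,t\}$. Let $\mathcal Q$ be the probability simplex in $\mathbb R^d$. Define the tails $\tau_s(w)=\sum_{r\ge s}w_r$, with $\tau_s=0$ for $s>T$. For $t\ge1$, define
$$t^{(h)}=2^h\lceil t/2^h\rceil,\qquad\psi_t(w)=\max_{0\le h<H}2^{h/H}\,\tau_{t^{(h)}}(w).\tag{5}$$
Each $\psi_t$ is convex and is a nondecreasing function of the tails. On $\mathcal W$ it satisfies $\tau_t\le\psi_t\le2\tau_t$.

An instance is specified by *labels* $j_1,\dots,j_T\in\{0,1,\dots,d\}$ and a matrix $U=[u_1,\dots,u_T]\in\mathbb R^{p\times T}$ with orthonormal columns. We use the convention $q_0=0$. For $\xi\in\mathbb R^T$ and $y\in\mathbb R^d$, put
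$$\begin{aligned}
\mathcal L(w,q)={}&\langle w,\xi\rangle-\tfrac12\|w\|^2+A\tau_1(w)-\frac1T\sum_{s=1}^T\tau_s(w)\\
&+\langle q,y\rangle+\tfrac12\|q\|^2-\delta\sum_{t=1}^Tq_{j_t}\big(\psi_t(w)+\psi_{t+1}(w)\big).
\end{aligned}\tag{6}$$
This function is $1$-strongly concave in $w\in\mathcal W$ and $1$-strongly convex in $q\in\mathcal Q$. It has a unique saddle point on $\mathcal W\times\mathcal Q$, and also on each $\mathcal W_t\times\mathcal Q$. On the latter set it depends only on the first $t$ labels.

Let $\varphi(\xi,y)=\max_{w\in\mathcal W}\min_{q\in\mathcal Q}\mathcal L(w,q)$, and define
$$f(x,y)=\varphi(U^\top x,y)-\frac1d\langle\mathbf 1,y\rangle+\frac\nu2\|x\|^2-\frac\nu2\|y\|^2.\tag{7}$$

The idea is as follows. To approach $x^*$, an algorithm must discover most columns of $U$, and a query exposes those with $w_s>0$. The last term of (6) can block all columns after the $t$-th, provided $q_{j_t}$ is large enough. It charges only one dual coordinate, so it lowers the value at the uniform $q$ by only $\mathcal O(\delta/d)$.

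The danger is that the algorithm uses the known columns to force $q$ to be nearly uniform. Replacing the tails by the functions (5) prevents this. At the relevant points, their subgradients span at most $H^3$ dimensions (Lemma 4), so Carathéodory's theorem supplies a label that blocks (Lemma 6).

**Theorem 2.** *Let $T\ge2$ be even, with $2T\le p$ and $8AT\le\kappa$. For every deterministic algorithm making at most $T/2$ oracle calls in total, there is an instance satisfying Assumptions 1 and 2, with $f_1=\dots=f_n$, on which*
$$\|\hat z-z^*\|^2>\tfrac1{16}\|z^*\|^2.$$
*Consequently, finding a $1/16$-solution requires*
$$\Omega\Big(\min\Big\{\frac{\kappa}{\log^6(2\kappa)},\ \frac{\sqrt{\kappa d}}{\log^{3/2}(2\kappa)},\ p\Big\}\Big)\tag{8}$$
*calls, whatever the communication and local computation.*

*Proof.* By Lemma 3, the function $\frac L2f$ satisfies Assumption 2 and is SC-SC with modulus $L\nu/2=L/(8AT)\ge\mu$. We give it to every node and omit the known factor $L/2$.

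List the calls in the order in which they occur, breaking ties by node index. Add dummy calls so that there are exactly $T/2$. When the $t$-th query $(x_t,y_t)$ arrives, choose a unit vector $u_t$ orthogonal to $x_1,\dots,x_t$ and to $u_1,\dots,u_{t-1}$. All later columns will also be orthogonal to $x_t$. Thus $\xi=U^\top x_t$ is already determined, and $\xi_s=0$ for $s\ge t$.

Choose $j_t$ by Lemma 6, and let $(w,q)$ be the saddle point of $\mathcal L$ on $\mathcal W_t\times\mathcal Q$. By Lemma 5, it is the saddle point on $\mathcal W\times\mathcal Q$ for every choice of the later labels. Hence $f(x_t,y_t)$ is determined. By Lemma 3, so is
$$\nabla f(x_t,y_t)=\Big(\sum_{s\le t}w_su_s+\nu x_t,\ \ q-\frac{\mathbf 1}d-\nu y_t\Big).$$
We return these answers.

After the algorithm outputs $(\hat x,\hat y)$, set the remaining labels to $0$. Choose each remaining column orthogonal to all $x_t$, to $\hat x$, and to the previous columns. This imposes at most $3T/2<p$ linear constraints. The resulting instance agrees with every answer given.

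By Lemma 6, each nonzero label occurs at most $A/6+1\le A$ times. Lemma 7 therefore gives $\langle u_s,x^*\rangle<-A/2$ for all $s$, and $\|z^*\|^2\le2A^2T$. Since $\langle u_s,\hat x\rangle=0$ for $s>T/2$,
$$\|\hat z-z^*\|^2>\frac T2\cdot\frac{A^2}4\ge\frac1{16}\|z^*\|^2.$$

Finally, $8AT=256(\delta T^2/d+\delta^2T)$, and $\delta=\mathcal O(\log^3(2\kappa))$ when $T\le\kappa$. So every even $T\ge2$ below a small constant multiple of the minimum in (8) is admissible. If there is no such $T$, then (8) only asserts that one call is needed. ∎

The two bounds meet in every regime.

**Theorem 3.** *For all $\kappa\ge1$, $p,d\ge1$ and $\epsilon\in(0,1/16]$, the gradient complexity of (1) is*
$$\tilde\Theta\Big(\min\Big\{\kappa,\ \sqrt{\kappa\min\{p,d\}},\ \max\{p,d\}\Big\}\Big).$$
*This remains true if the networks are restricted to any prescribed $\rho_W\in[0,1)$.*

*Proof.* Let $d\le p$. Every value of $\rho_W$ occurs on a network of two nodes, so Theorem 2 gives the lower bound.

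For the upper bound, we evaluate $f$ as in Section II-B and use the best of three methods. The extragradient method needs $\mathcal O(\kappa\log\epsilon^{-1})$ evaluations under Assumptions 1 and 2 [4]. If $d\le\kappa$, Theorem 1 gives $\tilde{\mathcal O}(\sqrt{\kappa d})$. If $d>\kappa$, this term exceeds $\kappa$ and is not needed.

The third method is the classical center-of-gravity scheme. The map $F=(\nabla_xf,-\nabla_yf)$ is $\mu$-strongly monotone and $2L$-Lipschitz. Thus $R=\|F(0)\|/\mu$ lies in $[\|z^*\|,2\kappa\|z^*\|]$, and we may assume $R>0$. Start from the ball of radius $2R$ around the origin. Repeatedly query the centroid $z_t$ and keep the points with $\langle F(z_t),z_t-z\rangle\ge0$.

Put $s=\sqrt\epsilon R/(4\kappa^2)$. As long as $\|z_t-z^*\|\ge s$, the ball of radius $s/(2\kappa)$ around $z^*$ survives. By Grünbaum's inequality, stated in the appendix, some query comes within $s$ of $z^*$ in $\mathcal O((p+d)\log(2\kappa/\epsilon))$ steps. The query with the smallest $\|F(z_t)\|$ is then within $2\kappa s\le\sqrt\epsilon\|z^*\|$ of $z^*$. ∎

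**Remark 2.** Theorem 3 is a worst case over networks. On a given network of $n$ nodes, Theorem 2 bounds the total number of calls, so its per-node consequence loses a factor $n$. We do not claim that the communication bound of Theorem 1 is optimal.

## IV. Comparison of the Rates

The table lists gradient evaluations for $d\le\kappa\le p$, with logarithmic factors omitted.

| Method or bound | Gradient evaluations |
|---|---|
| Extragradient and optimistic methods, including ADOGT [4]–[6] | $\kappa$ |
| Cutting planes with accurate inner solves [10] | $d\sqrt\kappa$ |
| DLC (Theorem 1) | $\sqrt{\kappa d}$ |
| Lower bound for all deterministic methods (Theorem 2) | $\sqrt{\kappa d}$ |

For example, take $d=\sqrt\kappa$. The first two rows both give $\kappa$, while quadratic problems need only $\kappa^{1/2}$. The true worst-case cost is $\kappa^{3/4}$. DLC obtains its saving at the price of a spanning tree and of centroid computations in $\mathbb R^d$, neither of which ADOGT requires.

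## V. Conclusion

We have determined the deterministic gradient complexity of smooth SC-SC minimax optimization for all condition numbers and dimensions, up to logarithmic factors. When the model is large, a $d$-dimensional adversary multiplies the cost of accelerated minimization by $\sqrt d$, until the cost reaches the dimension-free rate $\kappa$. It remains open whether randomization can reduce this factor, and how many communication rounds are necessary when one player is small.

## Appendix: Supporting Lemmas

Lemmas 1 and 2 support Theorem 1, and Lemmas 3–7 support Theorem 2. We use Grünbaum's inequality [18]: a closed halfspace whose boundary contains the centroid of a convex body holds at most a fraction $1-1/e$ of its volume.

The first lemma is standard [15]. We need it for a comparison point that may not be a minimizer.

**Lemma 1 (Accelerated run).** *For every $x\in\mathbb R^p$, the run (2) satisfies*
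$$f(x^M,y)-f(x,y)\le\frac{2L}{M(M+1)}\big(\|c-x\|^2-\|c^M-x\|^2\big).$$

*Proof.* Write $\phi=f(\cdot,y)$, and let $\ell_k\le\phi$ be its linearization at $b^k$. Put $a_k=k/(2L)$ and $S_k=k(k+1)/(4L)$. Then $S_k=S_{k-1}+a_k$, $\beta_k=a_k/S_k$, and $LS_k\beta_k^2\le1$. Smoothness gives
$$S_k\phi(x^k)\le S_{k-1}\ell_k(x^{k-1})+a_k\ell_k(c^k)+\tfrac12\|c^k-c^{k-1}\|^2.$$
By the definition of $c^k$, the last two terms sum to
$$a_k\ell_k(x)+\tfrac12\|c^{k-1}-x\|^2-\tfrac12\|c^k-x\|^2.$$
Bound $\ell_k$ by $\phi$, sum over $k$, and divide by $S_M$. ∎

**Lemma 2 (Dual certificate).** *If (3) holds at the start of an epoch and $\mathcal C$ fills, then*
$$\max_{y\in\mathcal B}\sum_t\alpha_t\langle g_t,y-y_t\rangle\le\Delta/4.$$

*Proof.* By (4), $\|y_t-y^*\|\le2r$ and $v\le v^*+\mu r^2/4$. With $s=\|x_t-x^*\|$, Assumptions 1 and 2 give
$$v\ge f(x_t,y_t)\ge v^*-2Lr^2-2Lrs+\tfrac\mu2s^2.$$
Hence $s\le5\kappa r$, and $\|g_t\|\le L\sqrt{s^2+4r^2}\le6\kappa Lr$.

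Suppose the claim fails. By the minimax theorem, some $y'\in\mathcal B$ satisfies $\langle g_t,y'-y_t\rangle>\Delta/4=\mu r^2/8$ for every $t$. In particular, no $g_t$ is zero.

Put $\theta=(10\kappa)^{-2}$. Every point of $(1-\theta)y'+\theta\mathcal B$ is within $2\theta r$ of $y'$, and $12\theta\kappa Lr^2<\mu r^2/8$. This set therefore survives all $N$ cuts. Grünbaum's inequality gives $\theta^d\le(1-1/e)^N$, which contradicts $N\ge5d\ln(10\kappa)$. ∎

From here on, $f$ denotes the function (7).

**Lemma 3 (Regularity).** *The function $\varphi$ is convex in $\xi$ and concave in $y$. Its gradient is the saddle point $(w,q)$ of $\mathcal L$ and is $1$-Lipschitz. Hence $f$ is SC-SC with modulus $\nu$ and has a $2$-Lipschitz gradient.*

*Proof.* The max–min form shows that $\varphi$ is convex in $\xi$ with subgradient $w$. The min–max form shows that it is concave in $y$ with supergradient $q$.

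Let $\mathcal L'$ and $(w',q')$ correspond to another point $(\xi',y')$, and put $E=\|w-w'\|^2+\|q-q'\|^2$. Strong concavity and convexity give
$$\mathcal L(w,q')-\mathcal L(w',q)\ge E/2,\qquad\mathcal L'(w',q)-\mathcal L'(w,q')\ge E/2.$$
Adding these yields $E\le\langle w-w',\xi-\xi'\rangle-\langle q-q',y-y'\rangle$. By Cauchy–Schwarz, $(w,q)$ is $1$-Lipschitz in $(\xi,y)$. A continuous selection of subgradients is a gradient, so $\varphi$ is continuously differentiable. ∎

The next lemma is the reason for the definition (5).

**Lemma 4 (Low rank).** *Let $w\in\mathcal W_t$ with $w_t>1/T$. Then the subdifferentials $\partial\psi_r(w)$, $1\le r\le t$, lie in a common subspace of dimension at most $H^3$. Every vector in them has $t$-th entry at least $1$.*

*Proof.* Call $(h,s)$ *active* if, for some $r\le t$, the index $h$ attains the maximum in $\psi_r(w)$ and $s=r^{(h)}$. Each subgradient in question is a convex combination of the vectors $2^{h/H}\nabla\tau_s$ over active pairs. Since $\psi_r(w)\ge w_t>0$, every active pair has $s\le t$. This proves the second claim.

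Let $(h,s)$ be active, with witness $r$. Comparing $h$ with $h+1$ in (5) gives $\tau_{r^{(h+1)}}(w)\le2^{-1/H}\tau_s(w)$. This also holds for $h=H-1$, because $r^{(H)}\ge2^H>T$. Since $r^{(h+1)}\le s+2^h$,
$$\tau_{s+2^h}(w)\le2^{-1/H}\tau_s(w).$$

Fix $h$, and let $s_1<\dots<s_m$ be its active indices. They are multiples of $2^h$, so $s_{i+1}\ge s_i+2^h$. Therefore
$$2^{-H}<w_t\le\tau_{s_m}(w)\le2^{-(m-1)/H},$$
which gives $m\le H^2$. There are $H$ values of $h$, so at most $H^3$ pairs are active. ∎

**Lemma 5 (Blocking).** *Suppose $\xi_s=0$ for $s\ge t$. Let $(w,q)$ be the saddle point of $\mathcal L$ on $\mathcal W_t\times\mathcal Q$, and suppose*
$$w_t\le1/T+\delta q_{j_t}.\tag{9}$$
*Then $(w,q)$ is the saddle point on $\mathcal W\times\mathcal Q$ for all choices of $j_{t+1},\dots,j_T$.*

*Proof.* We only need to show that $w$ maximizes $\mathcal L(\cdot,q)$ on $\mathcal W$. Take $w'\in\mathcal W$ and put $m=\tau_{t+1}(w')$. Form $\bar w\in\mathcal W_t$ by moving this mass onto coordinate $t$.

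The move preserves $\langle w',\xi\rangle$ and the tails $\tau_1,\dots,\tau_t$, and sets the later tails to zero. Thus $\psi_r(w')\ge\psi_r(\bar w)$ for every $r$, and $\psi_{t+1}(w')\ge\psi_{t+1}(\bar w)+m$. Also,
$$\tfrac12\|w'\|^2\ge\tfrac12\|\bar w\|^2-m\bar w_t+\tfrac12m^2.$$
Using these facts and then (9),
$$\begin{aligned}
\mathcal L(w',q)&\le\mathcal L(\bar w,q)+m\bar w_t-\tfrac12m^2-(1/T+\delta q_{j_t})m\\
&\le\mathcal L(\bar w,q)+m(\bar w_t-w_t)-\tfrac12m^2\\
&\le\mathcal L(\bar w,q)+\tfrac12\|\bar w-w\|^2\le\mathcal L(w,q).
\end{aligned}$$
The last step is strong concavity at the maximizer over $\mathcal W_t$. ∎

The key lemma shows that some label always achieves (9), and that no nonzero label is needed too often.

**Lemma 6 (Choice of the label).** *Fix $j_1,\dots,j_{t-1}$ and a point $(\xi,y)$ with $\xi_s=0$ for $s\ge t$. There is a label $j_t$ for which the saddle point on $\mathcal W_t\times\mathcal Q$ satisfies (9). This label is either $0$ or occurs at most $A/6$ times among $j_1,\dots,j_{t-1}$.*

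*Proof.* All functions in this proof are restricted to $\mathcal W_t\times\mathcal Q$. Let $\mathcal L^0$ be (6) with $j_t=0$, with saddle point $(w^0,q^0)$ and value $V_0$. If $w_t^0\le1/T$, take $j_t=0$. Assume now that $w_t^0>1/T$.

*Step 1: a sparse dual vector.* The optimality condition for $w^0$ provides subgradients $\gamma_r\in\partial\psi_r(w^0)$, $r\le t$, with the following property. If $\widetilde{\mathcal L}$ is obtained from $\mathcal L^0$ by replacing each $\psi_r(w)$ with $\langle\gamma_r,w\rangle$, then $w^0$ maximizes $\widetilde{\mathcal L}(\cdot,q^0)$. Each $\psi_r$ is a maximum of linear forms, so $\widetilde{\mathcal L}\ge\mathcal L^0$, with equality when $w=w^0$.

The only term of $\widetilde{\mathcal L}$ that involves both variables is
$$-\delta\Big\langle\sum_{i=1}^dq_ib_i,\ w\Big\rangle,\qquad b_i=\sum_{r<t:\,j_r=i}(\gamma_r+\gamma_{r+1}).$$
By Lemma 4, the $b_i$ span at most $K-1$ dimensions. Carathéodory's theorem gives $q'\in\mathcal Q$ with at most $K$ nonzero entries such that
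$$\operatorname{supp}q'\subseteq\operatorname{supp}q^0,\qquad\sum_iq_i'b_i=\sum_iq_i^0b_i.$$
Choose $j$ with $q_j'\ge1/K$, and set $j_t=j$.

For $\theta\in[0,1]$, let $q(\theta)=(1-\theta)q^0+\theta q'$. The coupling term does not depend on $\theta$. So $w^0$ maximizes $\widetilde{\mathcal L}(\cdot,q(\theta))$, and hence also $\mathcal L^0(\cdot,q(\theta))$.

The quadratic $\mathcal L^0(w^0,\cdot)$ is minimized over $\mathcal Q$ at $q^0$. Its gradient there is constant on $\operatorname{supp}q^0$, and so is orthogonal to $q'-q^0$. Consequently,
$$\max_{w\in\mathcal W_t}\mathcal L^0(w,q(\theta))=V_0+\tfrac{\theta^2}2\|q'-q^0\|^2\le V_0+\theta^2.\tag{10}$$

*Step 2: the label achieves (9).* On $\mathcal W_t$ we have $\psi_{t+1}=0$ and $\psi_t(w)=aw_t$ for a constant $a\in[1,2]$. With the new label, (6) becomes
$$\mathcal L^1(w,q)=\mathcal L^0(w,q)-\delta a\,q_jw_t.$$
Let $(w^1,q^1)$ be its saddle point and $V_1$ its value, and put $\omega=w_t^1$. Suppose for contradiction that $\omega>\delta q_j^1$. Then $\omega\in(0,1]$.

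The $j$-th entry of $q(\omega)$ is at least $\omega/K$, and $\delta=3K$. So (10) gives
$$V_1\le\mathcal L^1(w^1,q(\omega))\le V_0+\omega^2-3a\omega^2.$$
In the other direction, strong concavity and $\mathcal L^0(w^0,q^1)\ge V_0$ give
$$\begin{aligned}
V_1&\ge\mathcal L^1(w^0,q^1)+\tfrac12(w_t^0-\omega)^2\\
&\ge V_0-a\omega w_t^0+\tfrac12(w_t^0-\omega)^2\\
&\ge V_0-a\omega^2-\tfrac12a^2\omega^2.
\end{aligned}$$
Together these imply $a^2-4a+2\ge0$, which is false on $[1,2]$. Hence $w_t^1\le\delta q_j^1$, and (9) holds.

*Step 3: the label is not overused.* Suppose $j$ occurs $m$ times among the earlier labels. By Lemma 4, the $t$-th entry of $b_j$ is at least $2m$, and that of every $b_i$ is nonnegative. Since $w_t^0>0$, decreasing this coordinate is feasible. As $w^0$ maximizes $\widetilde{\mathcal L}(\cdot,q')$ and $\xi_t=0$,
$$0\le\frac{\partial\widetilde{\mathcal L}}{\partial w_t}(w^0,q')\le A-2m\delta q_j'\le A-6m.$$
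Thus $m\le A/6$. ∎

**Lemma 7 (Location of the saddle point).** *If each nonzero label occurs at most $A$ times, then $\|z^*\|^2\le2A^2T$ and $\langle u_s,x^*\rangle\le-5A/8$ for every $s\le T$.*

*Proof.* Let $\tilde x=-A\sum_su_s$. At $\xi=U^\top\tilde x=-A\mathbf 1$, the terms $\langle w,\xi\rangle$ and $A\tau_1(w)$ cancel. Taking $q=\mathbf 1/d$ gives, for every $y$,
$$f(\tilde x,y)\le\frac12+\frac\nu2A^2T-\frac\nu2\|y\|^2\le\frac A4-\frac\nu2\|y\|^2.$$
Taking $w=0$ gives $f(x,0)\ge\frac\nu2\|x\|^2$. Therefore
$$\frac\nu2\|x^*\|^2\le f(x^*,0)\le v^*\le f(\tilde x,y^*)\le\frac A4-\frac\nu2\|y^*\|^2.$$
This yields $v^*\le A/4$ and $\|z^*\|^2\le A/(2\nu)=2A^2T$.

Now fix $s$, and define $y^s\in\mathbb R^d$ by
$$y_j^s=\delta\sum_{t:\,j_t=j}\big(\psi_t(e_s)+\psi_{t+1}(e_s)\big).$$
If label $j$ occurs $m_j$ times, then $0\le y_j^s\le4\delta m_j$. Since $m_j\le A$ and $\sum_jm_j\le T$,
$$\frac1d\langle\mathbf 1,y^s\rangle\le\frac{4\delta T}d,\qquad\frac\nu2\|y^s\|^2\le8\nu\delta^2AT=2\delta^2.$$
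At $w=e_s$ and $y=y^s$, the two terms of (6) that are linear in $q$ cancel. Hence $\varphi(\xi,y^s)\ge\xi_s+A-3/2$, and
$$\frac A4\ge v^*\ge f(x^*,y^s)\ge\langle u_s,x^*\rangle+A-\frac32-\frac{4\delta T}d-2\delta^2\ge\langle u_s,x^*\rangle+\frac{7A}8.$$
This proves the second claim. ∎
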